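\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\parbold}[1]{\vspace{4pt}\noindent\textbf{#1}. }
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Should a Coin Pick Your Ballot?\\Elementary Proofs for Randomized Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An election organizer can score every voter by the same rule, or draw a rule at random for each voter. Garg, Gelauff, Sakshuwong, and Goel (2019) proved that a random positional scoring rule never learns the outcome at a higher exponential rate than its average does. Their proof obtains the rates from Cram\'er's large deviation theorem and compares them by convexity.

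We give a short proof from Markov's inequality that never computes a rate. It shows more: with $N$ voters, the average rule makes at most $N/\delta$ times as many errors in expectation, where $\delta$ is the least probability with which a rule is drawn. This holds for every $N$, even if preferences are correlated across voters.

We also give short proofs of their two companion theorems on $K$-Approval. In particular, three candidates and two rankings suffice to show that randomizing $K$ can beat every fixed $K$.
\end{abstract}

\section{Introduction}

A poll or a participatory budgeting election must often pick a few winners from a limited number of ballots. How many ballots it needs depends on what voters are asked, and it can pay to ask different voters different questions \citep{cm}.

\citet{ggsg} determined when such randomization speeds up learning. Their main theorem (Theorem~1 there and here) says that it never does if all positional scoring rules are available: the average of the rules is at least as good as a lottery over them. Their Theorems~2 and~3 address an organizer who is limited to $K$-Approval. Randomization then cannot help with any one pair of candidates, but it can help to find the set of winners.

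All three proofs pass through an exact formula for the learning rate, which is an instance of Cram\'er's theorem. In this work we compare the error probabilities themselves, and the formula is no longer needed. Section~\ref{sec:model} sets up the model. The rest is as follows.

\begin{description}
\item[Section~\ref{sec:rates}.] We define learning rates and check that they exist.
\item[Section~\ref{sec:no}.] We prove the main theorem. Whatever the voters' rankings, if the average rule misorders two candidates, then so does the lottery with probability at least $\delta/N$. A factor of this size does not affect an exponential rate. We also extend the theorem on a single pair from $K$-Approval to all scoring rules.
\item[Section~\ref{sec:yes}.] We give a two-row example in which a fair coin beats every fixed $K$. It extends to any $M\ge3$ candidates and any number $1\le W<M$ of winners.
\end{description}

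The Appendix contains complete proofs, none of which uses a result of \citet{ggsg}.

\section{Related work}

\parbold{Learning from randomized ballots}
\citet{cm} show that, under the Mallows model, a random $K$ lets $K$-Approval recover the full ranking from far fewer voters than a fixed $K$. Closest to our work is \citet{ggsg}, to whom the model and the original forms of all three theorems are due. Our example uses two of their ideas: the hardest pair of candidates should change with $K$, and a small group of voters who rank all winners first can enforce design invariance.

\parbold{Large deviation proofs}
\citet{ggsg} write the rate for a pair as $-\inf_z\log\bbE[e^{zA}]$, where $A$ is one voter's score difference. They then show that $\bbE[e^{zA}]$ is convex in the scoring rule by computing its Hessian. Jensen's inequality can replace that computation, which gives the simplest proof we know of along earlier lines. It still needs the harder half of Cram\'er's theorem \citep{dz}, namely that the Chernoff bound for the lottery has the right exponent, since two upper bounds cannot decide which error is smaller. That half is usually proved by an exponential change of measure, or by convex duality as in \citet{cp}. Our proof removes both Cram\'er's theorem and the convexity step. From this literature we keep the standard subadditivity argument that rates exist, and one explicit Chernoff bound for the example.

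\parbold{Sums that fall below their mean}
Lower bounds on the chance that an independent sum lies on a given side of its mean, or nearly so, are studied by \citet{feige} and \citet{ms}, among others. Those works seek bounds that do not decay with the number of summands. We can afford to lose a factor $N$, which makes the problem elementary. Lemma~\ref{lem:mean} is a crude bound of this type, and we claim no novelty for the lemma itself.

\section{Model}\label{sec:model}

We work in the model of \citet{ggsg}.

\subsection{Model primitives}

\parbold{Candidates and voters}
There are $M$ candidates and $N$ voters. The voters' strict rankings $\sigma_1,\dots,\sigma_N$ are independent draws from a distribution $F$, and $\sigma_v(i)$ is the position that voter $v$ gives candidate $i$.

\parbold{Mechanisms}
Let $\mB$ be the set of \emph{scoring rules}, the non-increasing, non-constant maps $\beta:\{1,\dots,M\}\to\mathbb{R}$. For $1\le K<M$, \emph{$K$-Approval} is the rule that gives $1$ to the first $K$ positions and $0$ to the others.

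A \emph{randomized mechanism} $(B,D)$ consists of rules $\beta_1,\dots,\beta_P\in\mB$ and probabilities $d_1,\dots,d_P$ that sum to one. Each voter $v$ draws an index $p_v$ with these probabilities, independently of the other indices and of all rankings, and gives candidate $i$ the score $\beta_{p_v}(\sigma_v(i))$. A fixed rule is the case $P=1$. We discard rules with $d_p=0$ and put
\[
\delta=\min_p d_p,\qquad \beta^*=\sum_p d_p\beta_p .
\]
The \emph{average rule} $\beta^*$ is non-increasing and has $\beta^*(1)>\beta^*(M)$, so it lies in $\mB$.

\parbold{Goal and outcome}
Candidates are sorted by total score, and ties are broken uniformly at random. The \emph{goal} $G$ prescribes the sizes of consecutive tiers into which this order is cut, and the resulting tiers are the \emph{outcome}. Selecting $W$ winners is the goal with tier sizes $W$ and $M-W$.

\subsection{Design invariance}

\begin{definition}
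The setting $(M,F)$ is \emph{asymptotically design-invariant} for $G$ if there is one outcome $O^*$ to which the outcome of every $\beta\in\mB$ converges almost surely as $N\to\infty$.
\end{definition}

A randomized mechanism has the same expected scores as its average rule, and its errors are counted against the same $O^*$. The following observation will verify invariance in our examples.

\begin{remark}\label{rem:inv}
Suppose that, for each $1\le K<M$, each of $W$ designated winners is strictly more likely to be in a voter's top $K$ than each other candidate. Then the setting is design-invariant for selecting $W$ winners. Indeed, up to an additive constant, $\beta\in\mB$ is the combination of the $K$-Approval rules with weights $\beta(K)-\beta(K+1)$, which are nonnegative and not all zero. So winners have strictly larger expected scores than losers, and the strong law of large numbers applies.
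\end{remark}

\section{Learning Rates}\label{sec:rates}

Fix a mechanism and two candidates $i,j$. The \emph{margin} of $i$ over $j$ is
\[
A^N=\sum_{v=1}^N A_v,\qquad A_v=\beta_{p_v}(\sigma_v(i))-\beta_{p_v}(\sigma_v(j)).
\]
Let $\ell(x)$ be $1$, $\frac12$, or $0$ according as $x$ is negative, zero, or positive. The probability that $i$ finishes below $j$ is then
\[
q_{ij}^N=\bbE[\ell(A^N)].
\]
The expected number of errors is $Q^N=\sum q^N_{ij}$, summed over the pairs in which $i$ is in a higher tier of $O^*$ than $j$.

\begin{definition}
The \emph{pairwise} and \emph{outcome learning rates} are
\[
r_{ij}=-\lim_{N\to\infty}\frac1N\log q^N_{ij},\qquad r=-\lim_{N\to\infty}\frac1N\log Q^N,
\]
where $\log 0=-\infty$.
\end{definition}

We name the mechanism in parentheses, as in $r(\beta)$, $r(B,D)$, or $r(K)$ for $K$-Approval. These are the rates that \citet{ggsg} study. We need to know that they exist, but not their values.

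\begin{restatable}{proposition}{proprates}\label{prop:rates}
For every mechanism, these limits exist in $[0,\infty]$. If $r_{ij}$ is finite, then $q_{ij}^N>0$ for all $N$.
\end{restatable}

\section{Design Insights}

\subsection{Why is the average rule enough?}\label{sec:no}

The main theorem follows from one estimate.

\begin{restatable}{lemma}{lemmean}\label{lem:mean}
Let $X_1,\dots,X_N$ be independent random variables with finitely many values, each of which takes its least value with probability at least $\delta>0$. Then their sum $S$ is either almost surely constant or satisfies $\Pr(S<\bbE[S])\ge\delta/N$.
\end{restatable}

To prove it, we set one summand to its least value and apply Markov's inequality to the rest.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
A lottery over scoring rules learns no faster than its average. For every goal $G$, every setting $(M,F)$ that is asymptotically design-invariant for $G$, and every randomized mechanism $(B,D)$,
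\[
Q^N(\beta^*)\le\frac N\delta\,Q^N(B,D)\quad\text{for all }N\ge1,
\qquad\text{and hence}\qquad r(\beta^*)\ge r(B,D).
\]
\end{restatable}

Once the rankings are fixed, the margin under $\beta^*$ is the mean of the margin under $(B,D)$, so the lemma applies directly.

The average of several $K$-Approval rules is generally not a $K$-Approval rule. For a single pair of candidates, however, one of the original rules is already as good as the lottery.

\begin{restatable}{theorem}{thmpair}\label{thm:pair}
A lottery separates a given pair no faster than the best of its rules. For every $F$, every $(B,D)$, and all candidates $i\ne j$,
\[
r_{ij}(B,D)\le\max_p r_{ij}(\beta_p).
\]
In particular, if $B$ consists of $K$-Approval rules, then $r_{ij}(K)\ge r_{ij}(B,D)$ for some $K$.
\end{restatable}

The proof groups voters by the rule they drew. If every group misorders the pair, so does the whole electorate.

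\subsection{When does a coin help?}\label{sec:yes}

The best rule in Theorem~\ref{thm:pair} can depend on the pair, and a lottery can exploit this.

\begin{restatable}{theorem}{thmhelp}\label{thm:help}
A lottery over $K$-Approval rules can beat all of them. For all $M\ge3$ and $1\le W<M$, there is a setting $(M,F)$, asymptotically design-invariant for selecting $W$ winners, in which a fair coin $(B,D)$ between two $K$-Approval rules satisfies
\[
r(B,D)>\max_K r(K).
\]
\end{restatable}

In the basic example, a voter ranks $h\succ j\succ i$ with probability $4/5$, and $i\succ h\succ j$ otherwise. The winner is $h$. Only $i$ threatens $h$ under $1$-Approval, and only $j$ does under $2$-Approval. No example is smaller: with two candidates there is just one $K$, and with one ranking $W$-Approval never errs.

\section{Discussion}

The inequality in Theorem~\ref{thm:main} is proved separately for each profile of rankings and each pair. It therefore holds for any target outcome and any joint distribution of the rankings, provided that the rules are drawn independently as before. This covers voters who influence one another and polls sampled without replacement, where the rate formula for independent voters does not apply.

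Our arguments compare mechanisms without evaluating them. To calculate the best $K$ for a given election, and for the results of \citet{ggsg} on the Mallows model, which we have not revisited, their formula remains the natural tool.

\appendix
\section{Proofs}

\subsection{Learning rates}

\proprates*
\begin{proof}
For all real $x,y$,
\begin{equation}\label{eq:super}
\ell(x+y)\ge\ell(x)\ell(y).
\end{equation}
Indeed, the right side is $0$ if $x$ or $y$ is positive, the inequality reads $\frac12\ge\frac14$ if both are zero, and the left side is $1$ otherwise. By independence, $q_{ij}^{N+N'}\ge q_{ij}^N\,q_{ij}^{N'}$.

If $q^1_{ij}=0$, then every $A_v$ is positive almost surely, so $q^N_{ij}=0$ for all $N\ge1$ and $r_{ij}=\infty$. Otherwise all $q^N_{ij}$ are positive, and $a_N=-\log q^N_{ij}\ge0$ satisfies $a_{N+N'}\le a_N+a_{N'}$. By Fekete's lemma, $a_N/N$ converges to its infimum for any such sequence. Finally, $Q^N$ lies between its largest term and $M^2$ times that term, so $r$ exists and is the least of the rates of its terms.
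\end{proof}

\subsection{The main theorem}

\lemmean*
\begin{proof}
Subtract constants so that each $X_v$ has least value $0$. If $S$ is not almost surely constant, then $\mu=\bbE[S]>0$. Choose $v$ with $\bbE[X_v]\ge\mu/N$. By Markov's inequality,
\[
\Pr(S-X_v\ge\mu)\le\frac{\mu-\bbE[X_v]}{\mu}\le1-\frac1N .
\]
By independence, $\Pr(S<\mu)\ge\Pr(X_v=0)\Pr(S-X_v<\mu)\ge\delta/N$.
\end{proof}

\thmmain*
\begin{proof}
Fix a pair $i,j$ and condition on the rankings. Under $(B,D)$, the $A_v$ are then independent, and each takes its least value with probability at least $\delta$. The mean of their sum $A^N$ is the margin $a$ under $\beta^*$. We claim that
\[
\bbE[\ell(A^N)\mid\sigma_1,\dots,\sigma_N]\ge\frac\delta N\,\ell(a).
\]
This is immediate if $a>0$, or if $A^N$ is constant and thus equal to $a$. Otherwise, Lemma~\ref{lem:mean} gives $A^N<a\le0$ with probability at least $\delta/N$, which proves the claim.

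Averaging over rankings and summing over pairs gives $Q^N(B,D)\ge(\delta/N)\,Q^N(\beta^*)$. The inequality between rates follows because $\frac1N\log(N/\delta)\to0$.
\end{proof}

\subsection{The companion theorems}

\thmpair*
\begin{proof}
We may assume that the maximum is finite. Let $\rho$ be any larger number, and put $q_{ij}^0=\ell(0)$. By Proposition~\ref{prop:rates}, each sequence $e^{\rho n}q^n_{ij}(\beta_p)$, $n\ge0$, is positive and tends to infinity. So these $P$ sequences have a common lower bound $c>0$.

Condition on the rules drawn, and let $N_p$ voters use $\beta_p$. The margins of these $P$ groups are independent. By \eqref{eq:super}, the conditional expectation of $\ell(A^N)$ is at least
\[
\prod_p q_{ij}^{N_p}(\beta_p)\ge c^Pe^{-\rho N}.
\]
Hence $r_{ij}(B,D)\le\rho$. Now let $\rho$ decrease to the maximum.
\end{proof}

\thmhelp*
\begin{proof}
We first take $M=3$ and $W=1$, which already proves the existence statement of \citet{ggsg}. Let $F$ be as follows.
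\begin{center}
\begin{tabular}{cccc}
\toprule
Probability & Ranking & $1$-Approval ballot & $2$-Approval ballot\\
\midrule
$4/5$ & $h\succ j\succ i$ & $\{h\}$ & $\{h,j\}$\\
$1/5$ & $i\succ h\succ j$ & $\{i\}$ & $\{h,i\}$\\
\bottomrule
\end{tabular}
\end{center}
The approval probabilities of $(h,i,j)$ are $(\frac45,\frac15,0)$ for $K=1$ and $(1,\frac15,\frac45)$ for $K=2$. By Remark~\ref{rem:inv}, the setting is design-invariant with winner $h$.

\parbold{Fixed $K$}
Under $2$-Approval, $h$ and $j$ tie if all voters have the first ranking, which has probability $(4/5)^N$. Under $1$-Approval with $N$ even, $h$ and $i$ tie with probability
\[
\binom N{N/2}\Big(\frac25\Big)^N\ge\frac{(4/5)^N}{N+1}.
\]
A tie produces an error half of the time, so $r(1),r(2)\le\log(5/4)$.

\parbold{A fair coin}
The ballots $\{h\},\{h,j\},\{i\},\{h,i\}$ now have probabilities $0.4,0.4,0.1,0.1$. They give $h$ the margins $1,1,-1,0$ over $i$ and $1,0,0,1$ over $j$. Thus $\bbE[2^{-A_v}]$ is $7/10$ for the first pair and $3/4$ for the second. Since $\ell(x)\le2^{-x}$, each pair is misordered with probability at most $(3/4)^N$. Therefore $r(B,D)\ge\log(4/3)>\log(5/4)$.

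\parbold{Extension to $W\le M-2$}
Add $W-1$ new winners and $M-W-2$ new losers. With probability $19/20$ a voter is \emph{regular}: she puts the new winners first and the new losers last, in a fixed order, and orders $h,i,j$ in positions $W,W+1,W+2$ according to the table. Otherwise her ranking is uniform among those that put all winners above all losers.

For every $K$, a regular voter is at least as likely to approve a given winner as a given loser. For the other voters, these probabilities are $K/W$ and $0$ if $K\le W$, and $1$ and $(K-W)/(M-W)<1$ if $W<K<M$. So Remark~\ref{rem:inv} applies.

All voters are regular with probability $(19/20)^N$. Given this event, the tie probabilities above hold for $K=W$ and $K=W+1$, while for any other $K$ the candidates $h$ and $j$ always tie. As $\frac{19}{20}\cdot\frac45=\frac{19}{25}$, we get $r(K)\le\log(25/19)$ for all $K$.

Now toss a fair coin between $K=W$ and $K=W+1$, and fix a winner and a loser. A regular voter always approves the new winners and never the new losers, so the calculation above still gives $\bbE[2^{-A_v}]\le3/4$ for her. Any other voter has $A_v=1$ if $K=W$ and $A_v\ge0$ if $K=W+1$, which gives the same bound. Hence $r(B,D)\ge\log(4/3)>\log(25/19)$.

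\parbold{Extension to $W=M-1$}
Take the setting with $M$ candidates and one winner, and reverse every ranking. Each $K$-Approval ballot becomes the complement of the original $(M-K)$-Approval ballot. So winners and losers trade places, and design invariance and all rates carry over with $K$ replaced by $M-K$.
\end{proof}

\end{document}
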